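\documentclass[11pt, oneside]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Convergence of the Hybrid Algorithm for the Sparse Group Fused Lasso\\ \smallskip \Large{Two Short Proofs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This article gives short, self-contained proofs of the two convergence theorems for Degras's hybrid method for the sparse group fused lasso. Linear convergence of the inner soft-thresholding iteration follows from one chain of inequalities, which uses no derivatives and gives an explicit rate. Global convergence of the full algorithm follows because, at the end of its third step, the objective takes one of finitely many values. With subproblems solved exactly, as the algorithm specifies, an exact minimizer is reached in finitely many iterations whenever the minimum is positive. Small examples show that the exit test of the original pseudocode needs a correction and that the exactness of the third step matters.
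\end{abstract}

\section{Introduction}

Total variation penalties turn the segmentation of a time series into a convex program. They do so by being nondifferentiable wherever two successive coefficient vectors agree, and this same feature complicates the analysis of algorithms. \citet{Degras2021} proposed a hybrid method for one such program and stated two guarantees:
\begin{itemize}
\item \emph{Linear convergence} of a fixed point iteration that evaluates the required proximal operators (Theorem 1 of that paper).
\item \emph{Global convergence} of the full algorithm from any starting point as its tolerance decreases to zero (Theorem 2 of that paper).
\end{itemize}
The second is the main guarantee of the method, while the first has the longer proof. Our goal is to prove both by elementary means. We keep their numbering, and all references to that paper are to its arXiv version.

\subsection*{Related work}

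We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm, and $\partial F$ for the subdifferential of a convex function $F$.

\paragraph{Weiszfeld-type iterations.}
The fixed point iteration is a relative of the method of \citet{Weiszfeld1937}. The quadratic majorant behind that method is classical; see \citet{Kuhn1973} and \citet{Beck2015}. \citet{Zhang2014} combine it with a sublevel set argument to obtain a linear rate for a continuous location problem. \citet[Appendix A]{Degras2021} uses the majorant only to obtain descent. That proof goes on to show that the segments joining the iterates avoid the singular points, to bound a local Lipschitz constant, and to check a step size condition. It concludes by adapting results of \citet{Bredies2008} through a Bregman--Taylor decomposition.

We extract the rate from the majorant itself, by evaluating it between the current iterate and the minimizer. This device comes from \citet{Nesterov2013} and was applied to general majorants by \citet[Proposition 2.2]{Mairal2013}. Their results assume a Lipschitz gradient, which is not globally available here. The triangle inequality will take its place.

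\paragraph{Active set methods.}
A method that strictly decreases its objective while solving problems from a finite list must terminate. This classical principle is used, for example, by \citet{Wolfe1976}. For total variation penalties, schemes that alternate between solving on a partition and splitting it appear in \citet{Hoefling2010} and in the finitely convergent cut pursuit algorithms of \citet{Landrieu2017} and \citet{Raguet2018}.

\citet[Section 2.5]{Degras2021} also observes that descent should keep a segmentation from being visited twice. The proof in Appendix B of that paper distinguishes optimal from suboptimal segmentations. To escape from the latter it asserts, without proof, that every subgradient step moves closer to the solution set. We need neither the distinction nor the assertion.

\subsection*{Sparse Group Fused Lasso}

Given $y_t\in\mathbb{R}^d$, $X_t\in\mathbb{R}^{d\times p}$, weights $w_t>0$ and parameters $\lambda_1,\lambda_2\ge 0$, the problem is to minimize
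\begin{equation}\label{objective}
F(\beta)=\frac12\sum_{t=1}^T\|y_t-X_t\beta_t\|^2+\lambda_1\sum_{t=1}^T\|\beta_t\|_1+\lambda_2\sum_{t=1}^{T-1}w_t\|\beta_{t+1}-\beta_t\|
\end{equation}
over $\beta=(\beta_1,\ldots,\beta_T)\in\mathbb{R}^{pT}$. We denote the minimum by $F^\ast$. No rank condition is placed on the $X_t$, so minimizers need not be unique.

\subsection*{Contributions and organization of the paper}

\begin{enumerate}
\item We prove linear convergence of the fixed point iteration from a single estimate, which yields descent and the rate at once.
\item We prove global convergence of the hybrid algorithm by counting objective values. The argument also gives finite termination when $F^\ast>0$, and a threshold for the tolerance that does not depend on the starting point.
\item We show by examples why the exit test and the accuracy of the third step must be specified with care.
\end{enumerate}

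Section \ref{sec:overview} recalls the algorithm and Section \ref{sec:details} states the theorems. The examples are in Section \ref{sec:examples}, followed by a discussion in Section \ref{sec:discussion}. Appendices \ref{app:A} and \ref{app:B} contain the two proofs, which do not depend on the examples.

\section{Algorithm overview}
\label{sec:overview}

A \emph{segmentation} $C$ is a partition of $\{1,\ldots,T\}$ into intervals. There are $2^{T-1}$ of them. Let $V_C$ be the subspace of vectors $\beta$ that are constant on each interval of $C$, and put
\[
m_C=\min_{\beta\in V_C}F(\beta).
\]
The maximal intervals on which a given $\beta$ is constant are its \emph{chains}. They form the segmentation of $\beta$.

The algorithm takes a starting point $\beta^0$ and a tolerance $\epsilon\in(0,1)$. Each sweep in Steps 1 and 2, and each move in Steps 3 and 4, produces one iterate $\beta^n$. A sweep \emph{succeeds} if $F(\beta^n)<(1-\epsilon)F(\beta^{n-1})$ and \emph{fails} otherwise.

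\medskip
\noindent\fbox{\begin{minipage}{0.96\linewidth}
\begin{description}
\item[Step 1.] Sweep through the blocks, minimizing $F$ over each $\beta_t$ in turn. Repeat until a sweep fails.
\item[Step 2.] Sweep through the chains, minimizing $F$ over the common value of each chain, and then of its union with the next chain. Keep a union only if it lowers $F$. Repeat until a sweep fails. If one of these sweeps succeeded, return to Step 1.
\item[Step 3.] Move to a minimizer of $F$ over $V_C$, where $C$ is the current segmentation.
\item[Step 4.] Let $g$ be the element of least norm in $\partial F(\beta)$. Stop if $g=0$. Otherwise move to a minimizer of $F$ on $\{\beta-\alpha g:\alpha>0\}$ and return to Step 1.
\end{description}
\end{minipage}}
\medskip

We allow two variations that occur in \citet{Degras2021}. First, the algorithm may jump to Step 3 after any sweep or after Step 4, since the original pseudocode skips the later sweeps. Second, Step 3 may merge chains as long as $F$ does not increase, in which case $C$ denotes its final segmentation.

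The minimizations are exact. This is the specification in Section 2 of that paper, which requires Step 3 to attain its minimum. The inner solvers given there, based on FISTA \citep{Beck2009}, have no tolerance of their own.

\section{Convergence results}
\label{sec:details}

\subsection{Iterative soft-thresholding}

Steps 1 and 2 repeatedly require the minimizer $x^\ast$ of a strongly convex function
\begin{equation}\label{h}
h(x)=\lambda_1\|x\|_1+\sum_{i=1}^2c_i\|x-a_i\|+\frac L2\|x-z\|^2,\qquad x\in\mathbb{R}^p,
\end{equation}
where $L>0$, $c_i\ge0$ and $a_i,z\in\mathbb{R}^p$. For block $t$, the points $a_1,a_2$ are the current values of $\beta_{t-1},\beta_{t+1}$, and $(c_1,c_2)=\lambda_2(w_{t-1},w_t)$ with $w_0=w_T=0$. For a chain, the neighbors are the two adjacent blocks and $\lambda_1$ is multiplied by the length of the chain.

Let $S(b,\lambda)$ be the vector with components $\mathrm{sign}(b_j)\max(|b_j|-\lambda,0)$. For $x\notin\{a_1,a_2\}$, define
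\begin{equation}\label{operator}
\omega_i(x)=\frac{c_i}{\|x-a_i\|},\qquad W(x)=\sum_{i=1}^2\omega_i(x),\qquad
\mathcal{T}(x)=\frac{S\big(Lz+\sum_i\omega_i(x)a_i,\ \lambda_1\big)}{L+W(x)}.
\end{equation}
The iteration is $x^{n+1}=\mathcal{T}(x^n)$. We write $r_n=h(x^n)-h(x^\ast)$.

\begin{theorem}\label{thm:linear}
Suppose that $h(x^0)<\min(h(a_1),h(a_2))$. Then $M=\sup\{W(x):h(x)\le h(x^0)\}$ is finite, no iterate equals $a_1$ or $a_2$, and for all $n\ge0$,
\[
r_n\le\rho^n r_0,\qquad \|x^n-x^\ast\|\le\sqrt{2r_0/L}\ \rho^{n/2},\qquad\text{where }\ \rho=\frac{M}{L+M}<1.
\]
\end{theorem}

The proof is in Appendix \ref{app:A}. The original statement has two more hypotheses. One is that $x^\ast\notin\{a_1,a_2\}$, which follows from the condition on $x^0$. The other is that neither $a_i$ solves the block problem of Step 1, and it is not needed.

\subsection{Main algorithm}

The description in Section 2 of \citet{Degras2021} stops as soon as $g$ is approximately zero. This is the first of the following optional exit tests in Step 4. The second is a test of relative decrease.
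\begin{description}
\item[(E1)] $\|g\|\le\epsilon$.
\item[(E2)] The value of $F$ after Step 3 is at least $1-\epsilon$ times its value after the previous execution of Step 3.
\end{description}
If the algorithm stops, we continue the sequence $(\beta^n)$ by repeating its last term.

\begin{theorem}\label{thm:global}
Let $\beta^0\in\mathbb{R}^{pT}$ be arbitrary.
\begin{enumerate}
\item[(a)] For every $\epsilon\in(0,1)$, the sequence $(\beta^n)$ converges to a global minimizer of $F$, and $F(\beta^n)$ decreases to $F^\ast$. Step 3 is executed at most $2^{T-1}$ times. If $F^\ast>0$, the algorithm stops after finitely many iterations.
\item[(b)] There is an $\epsilon_0>0$, depending only on $F$, such that these conclusions remain true for $\epsilon<\epsilon_0$ when (E1), (E2), or both are added.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:B}. Since the conclusions hold for every small tolerance, they hold in particular as $\epsilon\downarrow0$.

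\begin{remark}[The pseudocode]\label{rmk:pseudocode}
Algorithm 5 of \citet{Degras2021} ends each pass of its outer loop with a different test, namely
\begin{equation}\label{printed}
F(\beta^n)\ge(1-\epsilon)F(\beta^{n-1}).
\end{equation}
There are two ways to let the tolerance decrease.

Suppose that $\epsilon$ is lowered, and the run continued, whenever \eqref{printed} holds. Then part (a) remains true. Indeed, the proof of the bound on Step 3 does not involve $\epsilon$, and every pass after the first executes Step 3. So $\epsilon$ changes only finitely often, and the rest of the proof applies with its last value.

Suppose instead that each run halts at \eqref{printed}. Then the theorem is false, because the test can hold before Step 3 is reached (Section \ref{ex:exit}). Replacing \eqref{printed} by (E2) repairs this with no further assumption.

Another repair is to apply \eqref{printed} to the move of Step 4 only. Part (b) then persists if the output of Step 3 is a fixed function of $C$, as happens when its minimizer is unique. In that case Step 4 moves from only finitely many points, and $\epsilon_0$ can be taken as the least of their positive relative decreases. Section \ref{ex:ties} shows that this second repair fails if ties are broken arbitrarily.
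\end{remark}

\section{Examples}
\label{sec:examples}

Throughout this section, $\lambda_1=0$ and $w_t=1$.

\subsection{The exit test of the pseudocode}
\label{ex:exit}

Take $p=d=1$, $T=4$, $X_t=1$, $\lambda_2=4$, $y=(-3,-3,3,3)$ and $\beta^0=(1,1,1,1)$. Step 1 changes nothing, since $|1-y_t|\le4$ for all $t$. The first sweep of Step 2 moves to $0$ and lowers $F$ from $20$ to $18$, which is a success for every $\epsilon<1/10$. The second sweep changes nothing. Having recorded a success, the pseudocode skips Steps 3 and 4, finds that \eqref{printed} holds, and returns $0$. Yet $F(-1,-1,1,1)=16$.

\subsection{Approximate minimization in Step 3}
\label{ex:approx}

The original proof relies on Steps 3 and 4 alone, and asks of Step 3 only that its value be close to $m_C$. This is not enough for convergence.

Take $p=d=2$, $T=3$, $X_t=I$, $\lambda_2=2$, $y_1=(2,-1)$, $y_2=(-2,-1)$ and $y_3=(0,2)$. On the subspace $V_C=\{\beta_1=\beta_2\}$,
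\[
F(\beta)-F(0)=\tfrac12\|\beta\|^2-\langle y_3,\beta_3-\beta_2\rangle+2\|\beta_3-\beta_2\|\ge\tfrac12\|\beta\|^2 .
\]
So $0$ is the unique minimizer over $V_C$. It is not a global minimizer, because $\|y_1\|>2$.

For $\delta>0$, let $b_\delta=((0,0),(0,0),(\delta,0))$. The subgradients at $b_\delta$ are
\[
\big((-2,1)-v,\ (0,1)+v,\ (2+\delta,-2)\big),\qquad \|v\|\le2 .
\]
The shortest has $v=(-1,0)$, so its first two blocks both equal $(-1,1)$. Step 4 therefore leads to a point with $\beta_1=\beta_2\ne\beta_3$, where $F>m_C$. An approximate Step 3 may now return $b_{\delta'}$, with $\delta'$ small enough to lower $F$ and to meet any prescribed accuracy. Alternating the two steps in this way never leaves $V_C$.

\subsection{Ties in Step 3}
\label{ex:ties}

Take $p=d=1$, $T=6$, $(X_t)=(1,1,1,1,0,1)$, $\lambda_2=4$ and $y=(-3,-3,3,-1,0,5)$. For $0<\delta<1$, let $b_\delta=(0,0,0,0,\delta,1)$. Then $F(b_\delta)=26$, and the subgradients at $b_\delta$ are
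\[
(3-v_1,\ 3+v_1-v_2,\ -3+v_2-v_3,\ -3+v_3,\ 0,\ 0),\qquad |v_i|\le4 .
\]
Each entry can be made zero separately, and the entries sum to zero on each chain. So $b_\delta$ is optimal both blockwise and on its segmentation. The shortest subgradient is $g=(1,1,-1,-1,0,0)$, obtained for $v=(2,4,2)$, and
\[
F(b_\delta-\alpha g)=26-4\delta+4|\alpha-\delta|+2\alpha^2>26-4\delta\qquad(\alpha>0).
\]
From $\beta^0=b_{1/2}$, the sweeps may change nothing and Step 3 may return $b_\epsilon$. The move of Step 4 then satisfies \eqref{printed} at a value above $26-4\epsilon$, whereas $F(-1,-1,1,1,1,1)=24$.

\section{Discussion}
\label{sec:discussion}

Each theorem rests on one observation. For the inner iteration, the majorant exceeds $h$ by a sum of squares that the triangle inequality bounds everywhere, including at the singular points. For the hybrid algorithm, Step 3 returns a value from a finite list, so any strict decrease in Step 4 rules out that value for good.

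\subsection*{Extensions}

The proof of Theorem \ref{thm:linear} works unchanged for any number of points $a_i$. It also allows any finite convex penalty in place of $\lambda_1\|\cdot\|_1$, with its proximal operator in place of soft-thresholding. When $F^\ast>0$, the proof of Theorem \ref{thm:global} uses nothing about the updates in Steps 1 and 2 except that they do not increase $F$. These updates may then be inexact and made in any order.

\subsection*{Future lines of research}

We have not analyzed the FISTA solver used for Step 3, and Theorem \ref{thm:global} does not cover an implementation that stops this solver early. By Section \ref{ex:approx}, such a result must use more than the accuracy of the objective value, for instance the merges in Step 2. It would also be useful to know whether the bound $2^{T-1}$ can be replaced by a polynomial in $T$.

\appendix

\section{Proof of Theorem \ref{thm:linear}}
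\label{app:A}

Since $h$ is the sum of a convex function and $\frac L2\|\cdot-z\|^2$, for all $x$ and all $q\in[0,1]$ we have
\begin{equation}\label{strong}
h\big(qx+(1-q)x^\ast\big)+\frac L2\,q(1-q)\|x-x^\ast\|^2\le q\,h(x)+(1-q)\,h(x^\ast).
\end{equation}

Fix $x\notin\{a_1,a_2\}$, abbreviate $\omega_i=\omega_i(x)$ and $W=W(x)$, and set
\[
Q(u)=h(u)+\sum_{i=1}^2\frac{\omega_i}{2}\big(\|u-a_i\|-\|x-a_i\|\big)^2 .
\]
By the triangle inequality, $h(u)\le Q(u)\le h(u)+\frac W2\|u-x\|^2$ for all $u$. When the squares are expanded, the cross terms cancel the terms $c_i\|u-a_i\|$ of $h$, leaving
\[
Q(u)=\lambda_1\|u\|_1+\frac{L+W}{2}\|u\|^2-\Big\langle Lz+\sum_i\omega_ia_i,\,u\Big\rangle+\text{constant}.
\]
Minimizing coordinate by coordinate shows that $\mathcal{T}(x)$ minimizes $Q$.

Now take $q=W/(L+W)$ and $u=qx+(1-q)x^\ast$. Since $W(1-q)=Lq$, we have $W\|u-x\|^2=Lq(1-q)\|x-x^\ast\|^2$. Hence, by \eqref{strong},
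\begin{equation}\label{chain}
h(\mathcal{T}(x))\le Q(\mathcal{T}(x))\le Q(u)\le h(u)+\frac W2\|u-x\|^2\le q\,h(x)+(1-q)\,h(x^\ast).
\end{equation}

The set $K=\{x:h(x)\le h(x^0)\}$ is compact and contains neither $a_1$ nor $a_2$. So $M<\infty$, and $q\le\rho$ for $x\in K$. By \eqref{chain}, $\mathcal{T}$ maps $K$ into itself and $r_{n+1}\le\rho\,r_n$.

Finally, bound the first term of \eqref{strong} below by $h(x^\ast)$, subtract $h(x^\ast)$ from both sides, divide by $q$, and let $q\downarrow0$. At $x=x^n$ this gives $\frac L2\|x^n-x^\ast\|^2\le r_n\le\rho^nr_0$. \hfill$\square$

\section{Proof of Theorem \ref{thm:global}}
\label{app:B}

We first note that all the required minima exist. Let $A$ be the linear map that lists the vectors $X_t\beta_t$, $\lambda_1\beta_t$ and $\lambda_2(\beta_{t+1}-\beta_t)$. Then $F(\beta)$ is a continuous coercive function of $A\beta$. So $F$ attains its minimum on every affine subspace, and each sublevel set of $F$ is the sum of a bounded set and $\ker A$.

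\paragraph{Part (a).}
We use one standard fact: the directional derivative of a finite convex function is $F'(\beta;v)=\max_{s\in\partial F(\beta)}\langle s,v\rangle$ \citep[Theorem 23.4]{Rockafellar1970}. In Step 4, $g$ is the projection of $0$ onto the convex set $\partial F(\beta)$, so $\langle s,g\rangle\ge\|g\|^2$ for every $s$ in that set. Thus $F'(\beta;-g)=-\|g\|^2$. Step 4 therefore either stops at a global minimizer or strictly decreases $F$.

No step increases $F$, so the values of $F$ after successive executions of Step 3 are strictly decreasing. Each of them is one of the numbers $m_C$. Hence Step 3 is executed at most $2^{T-1}$ times.

If the algorithm stops, we are done. Otherwise it eventually performs only sweeps. Any three consecutive sweeps then include a success, since a failure of the first sweep of Step 2 would lead to Step 3. So $F(\beta^n)$ tends to $0$ geometrically while staying positive, and $F^\ast=0$.

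It remains to show that the iterates converge in this degenerate case. We have $\lambda_2>0$, for otherwise $F$ is separable and the first sweep reaches $F=0$. The minimizers are therefore constant in $t$, and an update of all $T$ blocks at once would also reach $F=0$. So every update $\beta\to\tilde\beta$ within a sweep leaves some block $s$ unchanged, and for all $t$,
\[
\|\tilde\beta_t-\beta_t\|\le\|\tilde\beta_t-\tilde\beta_s\|+\|\beta_s-\beta_t\|\le\frac{2F(\beta)}{\lambda_2\min_{1\le j<T}w_j}.
\]
A sweep contains at most $2T$ updates, so the increments of $(\beta^n)$ are summable. The sequence converges, and its limit satisfies $F=0=F^\ast$.

\paragraph{Part (b).}
The numbers $m_C$ include $F^\ast$, and they are at most $F(0)$ because $0\in V_C$. Choose $\Delta>0$ so that distinct values among them differ by at least $\Delta$. By the description of the sublevel sets, there is an $R<\infty$ such that every $\beta$ with $F(\beta)\le F(0)$ lies within distance $R$ of a global minimizer. Set $\epsilon_0=\Delta/(1+R+F(0))$ and let $\epsilon<\epsilon_0$.

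If (E1) holds at an output of Step 3, the subgradient inequality gives $m_C-F^\ast\le R\|g\|<\Delta$. Hence $m_C=F^\ast$ and $g=0$. Test (E2) never holds, because successive values after Step 3 differ by at least $\Delta>\epsilon F(0)$. So neither test changes the run, and part (a) applies. \hfill$\square$

\begin{thebibliography}{99}

\bibitem[Beck and Sabach(2015)]{Beck2015}
Beck, A. and Sabach, S. (2015). Weiszfeld's method: old and new results. \emph{J. Optim. Theory Appl.}, 164:1--40.

\bibitem[Beck and Teboulle(2009)]{Beck2009}
Beck, A. and Teboulle, M. (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.}, 2:183--202.

\bibitem[Bredies and Lorenz(2008)]{Bredies2008}
Bredies, K. and Lorenz, D. A. (2008). Linear convergence of iterative soft-thresholding. \emph{J. Fourier Anal. Appl.}, 14:813--837.

\bibitem[Degras(2021)]{Degras2021}
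Degras, D. (2021). Sparse group fused lasso for model segmentation: a hybrid approach. \emph{Adv. Data Anal. Classif.}, 15:625--671. arXiv:1912.07761.

\bibitem[H\"ofling et~al.(2010)]{Hoefling2010}
H\"ofling, H., Binder, H., and Schumacher, M. (2010). A coordinate-wise optimization algorithm for the fused lasso. arXiv:1011.6409.

\bibitem[Kuhn(1973)]{Kuhn1973}
Kuhn, H. W. (1973). A note on Fermat's problem. \emph{Math. Program.}, 4:98--107.

\bibitem[Landrieu and Obozinski(2017)]{Landrieu2017}
Landrieu, L. and Obozinski, G. (2017). Cut pursuit: fast algorithms to learn piecewise constant functions on general weighted graphs. \emph{SIAM J. Imaging Sci.}, 10:1724--1766.

\bibitem[Mairal(2013)]{Mairal2013}
Mairal, J. (2013). Optimization with first-order surrogate functions. In \emph{Proc. 30th International Conference on Machine Learning}. arXiv:1305.3120.

\bibitem[Nesterov(2013)]{Nesterov2013}
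Nesterov, Yu. (2013). Gradient methods for minimizing composite functions. \emph{Math. Program.}, 140:125--161. Earlier version: CORE Discussion Paper 2007/76.

\bibitem[Raguet and Landrieu(2018)]{Raguet2018}
Raguet, H. and Landrieu, L. (2018). Cut-pursuit algorithm for regularizing nonsmooth functionals with graph total variation. arXiv:1802.04383.

\bibitem[Rockafellar(1970)]{Rockafellar1970}
Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University Press.

\bibitem[Weiszfeld(1937)]{Weiszfeld1937}
Weiszfeld, E. (1937). Sur le point pour lequel la somme des distances de $n$ points donn\'es est minimum. \emph{T\^ohoku Math. J.}, 43:355--386.

\bibitem[Wolfe(1976)]{Wolfe1976}
Wolfe, P. (1976). Finding the nearest point in a polytope. \emph{Math. Program.}, 11:128--149.

\bibitem[Zhang and Carlsson(2014)]{Zhang2014}
Zhang, T. T. C. K. and Carlsson, J. G. (2014). On the continuous Fermat-Weber problem for a convex polygon using Euclidean distance. arXiv:1403.3715.

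\end{thebibliography}

\end{document}
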